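\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\phat}{\hat p}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Rate of Recursive Training:\\ Exponentially Little Fresh Data Prevents Model Collapse}
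\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are now trained on data that contain the output of earlier models. When each training set of size $n$ has a proportion $\alpha$ of fresh samples, existing analyses of diffusion models predict a long-run error that grows polynomially in $1/\alpha$. We determine the smallest long-run error achievable by any procedure that sees only its current, unlabeled training set. For every convex class of densities bounded above and below, the minimax $\chi^2$ or KL divergence over infinitely many generations is, up to constants, the minimax risk for $n$ clean samples plus $\log(1/\alpha)/n$, capped at the squared diameter of the class. For $\beta$-smooth densities in dimension $d$, the clean rate therefore survives if and only if $\log(1/\alpha)=O(n^{d/(2\beta+d)})$. The optimal procedure writes a counter into its own samples and reads it back one generation later. It needs only a lower bound on $\alpha$, recovers from any initial model, and does not amplify reproducible score errors. For smooth densities we give a polynomial-time version. We also prove that the geometric forgetting found in earlier analyses limits the effective sample size to order $\alpha n$.
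\end{abstract}

\section{Introduction}

A generative model retrained on its own samples tends to drift away from the data it was meant to describe, an effect known as \emph{model collapse} \cite{shumailov,mad}. The usual remedy is to add real data in every round. As synthetic content spreads, the real share of a training set shrinks, and it matters how small that share may become.

Khelifa, Turner and Venkataramanan \cite{ktv} studied this problem for score-based diffusion models. They related the divergence created in one round to the energy of the score error. They then showed that, up to constants and an additive bias, small summable errors accumulate as a discounted sum. An error made $m$ rounds ago has weight $(1-\alpha)^{2m}$, where $\alpha$ is the proportion of fresh data. If every round makes an error of the same size, these weights predict a loss of order $1/\alpha$. Geometric weights also describe the limiting distribution produced by early stopping \cite{ktv2}.

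Most other theory either analyzes particular training rules \cite{bertrand,fu,he,turgeman} or lets the learner keep all past data \cite{gerstgrasser,dey,wang,amin}. The closest work to ours is that of Kanabar and Gastpar \cite{kg,kg2} on finite alphabets. In \cite{kg} they bound the minimax risk of one generation with the earlier estimators held fixed. Their bounds match in many regimes when data accumulate, and they give a lower bound when each batch replaces the last. In \cite{kg2} they add watermarks that flag individual synthetic samples. Here no data are kept, and we optimize over the whole loop, including the effect of each model on its successors.

\paragraph{Setting}
We use the recursion of \cite{ktv} with a finite sample size. Unless stated otherwise, $\phat^0=\pdata$. Generation $i\ge0$ receives $n$ independent samples from
\begin{equation}\label{eq:mix}
q_i:=\alpha\,\pdata+(1-\alpha)\,\phat^i,\qquad 0<\alpha\le1,
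\end{equation}
and produces $\phat^{i+1}$. A \emph{memoryless learner} is a possibly randomized map from these $n$ samples to a density, and the same map is used in every generation. It is not told which samples are fresh. It has no access to earlier samples, earlier weights or the index $i$. As in \cite{ktv}, we measure the error by the \emph{accumulated divergence} $D_i:=\chi^2(\phat^i\|\pdata)$. Our question is the following.
\begin{quote}
\emph{How much fresh data does the best learner need to keep $D_i$ small forever?}
\end{quote}

\paragraph{Benchmark}
For a class $\cP$ of possible data distributions, define
\[
\cR(n,\alpha):=\inf_{\text{memoryless learners}}\ \sup_{\pdata\in\cP}\ \sup_{i\ge1}\ \E D_i .
\]
Thus $\cR(n,1)$ is the classical minimax risk for $n$ clean samples. A learner that could identify and discard the synthetic samples would be left with only about $\alpha n$ observations.

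\paragraph{Main contributions}
Let $\cP$ be any convex class of densities bounded above and below, with $L^2$ diameter $\Delta$.

1. \emph{The minimax rate.} Theorem~\ref{thm:main} shows that, for all $n$ and $\alpha$,
\[
\cR(n,\alpha)\ \asymp\ \underbrace{\cR(n,1)}_{\text{clean risk}}+\underbrace{\min\Big\{\Delta^2,\ \frac{\log(1/\alpha)}{n}\Big\}}_{\text{cost of recursion}} .
\]
The cost of recursion is additive, and it is logarithmic in $1/\alpha$. For smoothness classes, the clean rate can be sustained even when almost every training set contains no fresh sample. To our knowledge, this is the first determination of the optimal dependence on $\alpha$ in this recursion.

2. \emph{Score errors need not accumulate.} The optimal learner can be built around any reproducible diffusion pipeline. The one-round error of that pipeline enters $D_i$ with a constant factor that does not depend on $\alpha$ (Theorem~\ref{thm:upper}). The learner also recovers from an arbitrary initial model, so it does not rely on a clean first generation. For smooth densities, polynomial time per generation suffices (Theorem~\ref{thm:poly}).

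3. \emph{The origin of the factor $1/\alpha$.} Any learner whose densities are bounded below, and which forgets its initial model at rate $(1-\alpha)^{2i}$, has effective sample size $O(\alpha n)$ (Proposition~\ref{prop:forget}). The forgetting that stabilizes standard training thus also limits its accuracy.

\paragraph{Notation}
Densities are taken with respect to a fixed probability measure $\mu$ on $\mathbb R^d$ that has a Lebesgue density, such as the standard Gaussian or the uniform law on a cube. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\mu)$. The mean of $\varphi$ over the current samples $\mathbf X_1,\dots,\mathbf X_n$ is $\E_n\varphi$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\asymp,\lesssim$ depend only on the bound $b$ in (A1) below.

\section{Background and Model Assumptions}

\paragraph{The data class} We assume the following throughout.
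\begin{itemize}[leftmargin=3em]
\item[\textbf{(A1)}] $\cP$ is a convex set of densities with values in $[1/b,b]$, and $\Delta:=\sup_{p,p'\in\cP}\|p-p'\|>0$.
\end{itemize}
Two-sided density bounds are common in the minimax theory of diffusion models \cite{oko}. Convexity says that $\cP$ is closed under the mixing step \eqref{eq:mix}. No smoothness is assumed.

\begin{definition}[Critical radius]
For $m>0$, an \emph{$(m,\eps)$-packing} is a finite set $F\subset\cP$ with $\log|F|\ge m\eps^2$ whose pairwise distances lie in $[\eps,4\eps]$. The critical radius $r_m$ is the supremum of the $\eps>0$ for which such a packing exists.
\end{definition}

This is the local entropy radius of Le Cam and Birg\'e \cite{lecam,birge,yb}. For convex classes it is known to determine the clean minimax risk \cite{sn}, and our proofs recover the relation $\cR(n,1)\asymp r_n^2$.

\paragraph{Smooth densities}
In our running example, $\mu$ is uniform on $[0,1)^d$. Let $\{1\}\cup\{\psi_j\}$ be a periodized Daubechies basis of regularity greater than $\max\{\beta,1\}$, and let $|j|$ be the level of $\psi_j$ \cite[Chapter 4]{gn}. For $\beta,L>0$ and $b>1$, the H\"older ball $\cH_\beta(L,b)$ consists of the densities with values in $[1/b,b]$ such that $|\ip{p}{\psi_j}|\le L2^{-|j|(\beta+d/2)}$ for all $j$. It satisfies (A1), and $r_m^2\asymp m^{-2\beta/(2\beta+d)}$ for $m\ge1$ \cite{yb}. In statements about this class, constants may also depend on $\beta,d,L$.

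\paragraph{Diffusion models as generators}
Given a target density $f$, a diffusion pipeline fits a score network to noised samples of $f$ and runs the learned reverse SDE \cite{song}. We write $\cS f$ for the law of its output and call $\cS$ the \emph{generator}. The upper bounds use only the following property.
\begin{itemize}[leftmargin=3em]
\item[\textbf{(A2)}] $\cS$ is a fixed map, available to the learner, with $\chi^2(\cS f\|f)\le\kappa$ for every target $f$ that the learner submits.
\end{itemize}

\paragraph{Discussion on assumptions}
Our learners submit only finitely many different targets, all with values in $[1/(2b),2b]$. The number $\kappa$ is the intra-generation divergence of \cite{ktv}. Under the assumptions of their Theorem 3.5, it is at most a constant times the score error energy. The exact reverse process has $\kappa=0$. The map $\cS$ is fixed when training is reproducible, for example when its random seed is fixed. Its errors may be biased and may depend on $f$ in any way. The lower bounds do not use (A2).

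\section{Lower Bounds on the Accumulated Divergence}

\subsection{A Bound for Every Learner}

\paragraph{Key technical ideas}
All that one generation knows about $\pdata$ must reach the next through $n$ samples. If every model is accurate, these samples resemble clean data, so they cannot carry much more information than clean data. This gives the term $r_n^2$. Moreover, two models within divergence $O(\delta)$ of each other produce training sets whose laws overlap by at least $e^{-O(n\delta)}$, up to a constant factor. Each generation therefore destroys some of the evidence that separates two nearby hypotheses. Fresh samples restore at most $O(\sqrt{\alpha n\delta})$ of it in total variation. Balancing the two forces $n\delta\gtrsim\log(1/\alpha)$.

\begin{theorem}[Long-run lower bound]\label{thm:lower}
Assume (A1). Every memoryless learner satisfies
\[
\sup_{\pdata\in\cP}\ \limsup_{i\to\infty}\ \E\,\KL(\phat^i\|\pdata)\ \ge\ c\Big(r_n^2+\min\Big\{\Delta^2,\frac{\log(1/\alpha)}n\Big\}\Big).
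\]
This remains true if the learner is told $\alpha$ and the generation index.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\KL\le\chi^2$, the bound also applies to $D_i$. In particular, although the loop sees infinitely many fresh samples over time, it cannot improve on the order of the clean risk for a single batch.

\subsection{The Cost of Forgetting}

Standard learners are far from this bound. The next result shows that the gap follows from the form of the discounted law in \cite[Theorem 4.2]{ktv}, whatever the architecture.

\begin{proposition}[Speed and accuracy]\label{prop:forget}
Assume (A1), and consider a learner whose outputs are bounded below by $1/(2b)$.

\noindent\emph{(i) Recovery takes time.} For every $i\ge1$, we have $\sup_{\pdata,\phat^0\in\cP}\E D_i\ge c\,r_{\alpha^2ni}^2$.

\noindent\emph{(ii) Geometric forgetting gives effective sample size $\alpha n$.} Suppose that, for some $K\ge1$ and $\delta\ge0$,
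\begin{equation}\label{eq:forget}
\E D_i\le K(1-\alpha)^{2i}D_0+\delta\qquad\text{for all }i\ge1\text{ and all }\pdata,\phat^0\in\cP .
\end{equation}
Then $\delta\ge c(b,K)\,r_{\alpha n}^2$.
\end{proposition}

The proof is in Appendix~\ref{app:forget}. The information $\alpha^2n$ per batch in (i) was identified for finite alphabets in \cite{kg}.

Part (ii) is sharp for $\cP=\cH_\beta(L,b)$. Let $\Pi$ be the projection onto the first $\ell$ wavelets. Project the vector of empirical coefficients onto the compact convex set $\Pi\cP$, and output a member of $\cP$ with the resulting coefficients. Projection is nonexpansive, so
\[
\E\|\Pi(\phat^{i+1}-\pdata)\|^2\le(1-\alpha)^2\,\E\|\Pi(\phat^i-\pdata)\|^2+b\ell/n .
\]
Hence \eqref{eq:forget} holds with $K=b^2$ and $\delta\lesssim\ell/(\alpha n)+\ell^{-2\beta/d}$. For $\alpha n\ge1$, the best choice of $\ell$ gives $(\alpha n)^{-2\beta/(2\beta+d)}$.

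\section{Preventing Error Accumulation Across Generations}

By Proposition~\ref{prop:forget}, an optimal learner must retain evidence for far longer than $1/\alpha$ generations. The only place where it can store that evidence is the model it outputs.

\subsection{A Learner That Reads Its Predecessor}

\subsubsection*{First Challenge: Storing Weak Evidence}
Rounding each model to a net suppresses sampling noise, but it also suppresses the weak pull of the fresh data. We therefore add to each net point a small oscillating \emph{mark}, which encodes a counter. A mark of squared amplitude $\delta$ can carry order $n\delta$ bits to the next generation. That generation identifies its predecessor exactly and subtracts the predecessor's contribution from a test statistic. What remains has mean proportional to $\alpha$, and is added to the counter. The counter needs a range polynomial in $1/\alpha$, which costs only $O(\log(1/\alpha))$ bits.

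\subsubsection*{Second Challenge: Surviving Misreadings}
There is no room for one counter per parameter, and over an infinite horizon every stored value is eventually corrupted. We use a single counter, which compares an \emph{incumbent} $g$ with one nearby \emph{challenger} $h$. By convexity, an incumbent far from $\pdata$ always has a better neighbor. A Lyapunov function shows that these local improvements outweigh the jumps caused by misreading, at every distance from $\pdata$.

The ingredients have classical sources. Long counters amplify weak evidence in finite-memory inference \cite{hc,lr}, and our update is Page's cumulative sum \cite{page}. Decoding and re-encoding is the standard way to cross a cascade of noisy channels \cite{nft}. Hiding a message at small distortion is information embedding \cite{cw}. Watermarks have also been proposed against collapse, as a means of detecting synthetic samples \cite{bitmark,kg2}. Our marks are read from the whole batch, and no individual sample is classified.

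\paragraph{Construction}
Fix a lower bound $\alpha_0\in(0,1]$ on the fresh proportion. With $C_0=C_0(b)$ sufficiently large, set
\begin{equation}\label{eq:par}
\delta:=r_n^2+\kappa+\frac{\log(e/\alpha_0)}n,\quad
\Lambda:=\lceil e^{120n\delta}\rceil,\quad
\eps^2:=\frac{C_0\log\Lambda}n,\quad a:=\frac\eps4,\quad J:=\Lambda^2 .
\end{equation}
If $\eps>1/b$, the learner always outputs $\cS p_0$ for a fixed $p_0\in\cP$. Otherwise let $G$ be a maximal $\eps$-separated subset of $\cP$. A \emph{state} is a triple
\[
s=(g_s,h_s,z_s),\qquad g_s,h_s\in G,\quad\|g_s-h_s\|\le6\eps,\quad z_s\in\{0,\dots,J-1\}.
\]
For $g\in G$, let $\new(g)$ be the random state $(g,h,0)$, where $h$ is uniform among the points of $G$ within $6\eps$ of $g$, including $g$ itself.

Let $\Phi$ be the distribution function of the first coordinate under $\mu$. The functions $\cos(2\pi j\Phi(x_1))$, $j\ge1$, are orthogonal, with mean zero and squared norm $1/2$. Assign a different one, $w_s$, to each state, in such a way that
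\begin{equation}\label{eq:marks}
|\ip{w_s}{p}|\le a/32\qquad\text{for all }p\in\cP .
\end{equation}
Appendix~\ref{app:upper} shows that there are finitely many states and that this assignment is possible. The target and the model of state $s$ are
\[
f_s:=h_s+a\,w_s,\qquad m_s:=\cS f_s .
\]
Given its $n$ samples, the learner performs four steps.
\begin{enumerate}
\item \emph{Locate.} Let $\hat g$ minimize $\|g\|^2-2\E_ng$ over $g\in G$.
\item \emph{Read.} Find the states $t$ with $\|h_t-\hat g\|\le25\eps$ and $\E_nw_t\ge a/8$. If there is exactly one, call it $t=(g,h,z)$. Otherwise set $s^+=\new(\hat g)$ and go to Step 4.
\item \emph{Update.} With probability $\Lambda^{-3}$, abandon the challenger and set $s^+=\new(g)$. Otherwise draw $\xi$ uniformly from $[0,1)$ and compute
\[
U:=\frac{\E_n(h-g)-\ip{h-g}{m_t}}{\eps^2},\qquad z':=\max\{0,\ z+\lfloor U+\xi\rfloor\}.
\]
Set $s^+=(g,h,z')$ if $z'<J$, and $s^+=\new(h)$ if $z'\ge J$.
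\item \emph{Write.} Output $m_{s^+}$.
\end{enumerate}

\begin{theorem}[Upper bound for all generations]\label{thm:upper}
Assume (A1)--(A2), and let $\delta$ be as in \eqref{eq:par}. For every $\pdata\in\cP$, $\alpha\in[\alpha_0,1]$ and $i\ge1$, this memoryless learner satisfies
\[
\E D_i\le C\Big(r_n^2+\kappa+\frac{\log(e/\alpha_0)}n\Big),
\qquad
\Prob\big(D_i>Cx^2\delta\big)\le e^{-xn\delta}\quad(x\ge1).
\]
The bounds still hold if the fresh proportion varies within $[\alpha_0,1]$ as a function of the past. If $\phat^0$ is arbitrary, they hold for all $i\ge i_0$, where $i_0$ does not depend on $\phat^0$ or $\pdata$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}[Why reproducibility matters]
The error $\kappa$ is not amplified because Step 3 subtracts the actual model $m_t$, score errors included. Unknown errors behave differently. Let $\alpha\le1/(4b^2)$ and $p'\in\cP$, and suppose an adversary replaces each target $f$ by $f+\frac\alpha{1-\alpha}(p'-\pdata)$. This costs at most $8b\alpha^2\|p'-\pdata\|^2$ in $\chi^2$, yet the next training set has exactly the law it would have if $p'$ were the truth.
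\end{remark}

\subsection{Two-Sided Equivalence}

\begin{theorem}[Minimax rate of recursive training]\label{thm:main}
Assume (A1). For all $n\ge1$ and $\alpha\in(0,1]$,
\[
\cR(n,\alpha)\asymp\cR(n,1)+\min\Big\{\Delta^2,\frac{\log(1/\alpha)}n\Big\},\qquad\cR(n,1)\asymp r_n^2 .
\]
The same holds with $\KL$ in place of $\chi^2$, and with $\limsup_i$ in place of $\sup_i$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound in terms of $r_n^2$. For the upper bound, take the better of two learners. One is that of Theorem~\ref{thm:upper}, with $\cS f=f$ and $\alpha_0=\alpha$. The other always outputs a fixed member of $\cP$, and has risk at most $b\Delta^2$. The extra term $\min\{\Delta^2,1/n\}$ is at most $2r_n^2$ by Lemma~\ref{lem:entropy}. The case $\alpha=1$ gives $\cR(n,1)\asymp r_n^2$.
\end{proof}

For $\cH_\beta(L,b)$, the theorem reads
\[
\cR(n,\alpha)\asymp\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+d}}+\frac{\log(1/\alpha)}n\Big\}.
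\]
The table compares this with Proposition~\ref{prop:forget}(ii), for fixed $K$, as $n\to\infty$.
\begin{center}
\begin{tabular}{lcc}
\hline
& Clean rate & Vanishing long-run error\\
\hline
Floor $\delta$ in \eqref{eq:forget} & only if $\alpha\gtrsim1$ & only if $\alpha n\to\infty$\\
Optimal learner & iff $\log(1/\alpha)=O(n^{d/(2\beta+d)})$ & iff $\log(1/\alpha)=o(n)$\\
\hline
\end{tabular}
\end{center}

\subsection{Polynomial Time and Smooth Targets}

The general learner searches an exponentially large set of states, and its marks may oscillate rapidly. For smooth densities and known $\alpha$, both features can be avoided.

\begin{theorem}[Efficient learner]\label{thm:poly}
Let $\cP=\cH_\beta(L,b)$, $k:=n^{d/(2\beta+d)}$ and $e^{-k}\le\alpha\le1/2$. There is a constant $L'$ with the following property. Suppose a fixed generator satisfies $\chi^2(\cS f\|f)\le k/n$ on $\cH_\beta(L',2b)$. Then some memoryless learner, which is given $\alpha$ and submits only targets in $\cH_\beta(L',2b)$, achieves
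\[
\sup_{\pdata\in\cP}\ \sup_{i\ge1}\ \E D_i\le Cn^{-2\beta/(2\beta+d)} .
\]
Each generation uses $\mathrm{poly}(n)$ arithmetic operations and wavelet evaluations, and at most two calls to the generator. If $\phat^0$ is arbitrary, the same bound holds for $i\ge Cn^4/\alpha^2$.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The generator is only asked to fit densities with the same order of smoothness as the data.

\section{Conclusion and Future Work}

For convex classes of densities bounded above and below, the optimal long-run error of recursive training is of the order of the clean risk plus $\log(1/\alpha)/n$, until it reaches the squared diameter of the class. The polynomial losses in earlier analyses can be avoided without labels, stored data or growing sample sizes.

These are limits on what is possible, and we have not tested the learners on image models. They require all generations to follow one protocol. Their recovery from a bad model is slow when $\alpha$ is small, which Proposition~\ref{prop:forget}(i) shows is unavoidable for densities bounded below. Open problems include nonconvex classes, data near a manifold, and training sets that mix several unrelated generators. It would also be useful to know whether a simple change to the score-matching loss can produce the long memory that we built by hand.

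\appendix

\section{Preliminaries for the Appendices}

Let $H^2(f,g):=\int(\sqrt f-\sqrt g)^2\,\mathrm d\mu$. We use the following standard facts \cite[Chapter 2]{tsybakov}. We have $\TV\le H$ and $H^2\le\KL\le\chi^2$. The function $H^2$ is jointly convex and is subadditive over products. Le Cam's inequality gives
\begin{equation}\label{eq:lecam}
1-\TV(f^{\otimes n},g^{\otimes n})\ge\tfrac12\big(1-\tfrac12H^2(f,g)\big)^{2n}.
\end{equation}
Under (A1) we have $\Delta^2\le2b$. Moreover, for $p,p'\in\cP$ and any density $f$,
\begin{equation}\label{eq:compare}
\frac{\|p-p'\|^2}{4b}\le H^2(p,p')\le\frac b4\|p-p'\|^2,\qquad\chi^2(f\|p)\le b\|f-p\|^2 .
\end{equation}
The Donsker--Varadhan inequality gives $\int f\log(p/p')\,\mathrm d\mu\le\KL(f\|p)+\log(1+\chi^2(p\|p'))$. Therefore
\begin{equation}\label{eq:triangle}
\KL(f\|p')\le2\,\KL(f\|p)+b\|p-p'\|^2 .
\end{equation}
To \emph{shrink} a set $F\subset\cP$ by $\lambda\in(0,1]$ is to replace it by $(1-\lambda)p_0+\lambda F$ for some $p_0\in F$. The new set lies in $\cP$ by convexity, and all its distances are multiplied by $\lambda$. In particular, an $(m,\eps)$-packing exists for every $\eps<r_m$.

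\begin{lemma}[Local entropy]\label{lem:entropy}
(i) $r_m^2\ge\min\{\Delta^2,(\log2)/m\}$.

(ii) If $\eps>3r_n$ and $x\ge1$, an $\eps$-separated subset of $\cP$ contained in a ball of radius $x\eps$ has at most $\exp(3xnr_n^2)$ points.
\end{lemma}

\begin{proof}
For (i), use two points at any prescribed distance below $\min\{\Delta,\sqrt{(\log2)/m}\}$.

For (ii), let $\rho>r_n$ and let $A\subset\cP$ have diameter at most $4\rho$. A finite $\rho$-separated set $F\subset A$ can be shrunk to any scale $\rho'\in(r_n,\rho]$, where it cannot be an $(n,\rho')$-packing. Hence $|F|\le e^{nr_n^2}$. A maximal such $F$ divides $A$ into at most $e^{nr_n^2}$ parts of diameter at most $2\rho$. Now start from diameter $2x\eps\le2^j\cdot2\eps/3$, where $j=\lceil\log_2 3x\rceil\le3x$. After $j$ such divisions, each with $\rho\ge\eps/3$, every part has diameter at most $2\eps/3$. It then contains at most one point of an $\eps$-separated set.
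\end{proof}

\begin{lemma}[Accurate models identify the truth]\label{lem:fano}
Let $W$ be uniform on a finite $\sigma$-separated set $F\subset\cP$ with $|F|\ge2$. If a random density $f$ satisfies $\E\,\KL(f\|W)\le\sigma^2/(200b)$, then the mutual information satisfies $I(W;f)\ge\frac12\log|F|$.
\end{lemma}

\begin{proof}
Estimate $W$ by the point of $F$ nearest to $f$ in Hellinger distance. By \eqref{eq:compare}, an error requires $H^2(f,W)\ge\sigma^2/(16b)$. By Markov's inequality this has probability at most $0.08$. Fano's inequality gives $I(W;f)\ge0.92\log|F|-0.28\ge\frac12\log|F|$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\delta$ be any number greater than the left side of the theorem. For every finite set of data distributions, we then have $\E\,\KL(\phat^i\|\pdata)\le\delta$ for each of them and all large $i$. We bound $\delta$ below by each of the two terms separately.

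\medskip\noindent\emph{1. The clean risk.}
Take $\eps<r_n$, and let $F$ be an $(n,\eps)$-packing shrunk by $\lambda$, where $\lambda^2=1/(64b)$. Fix $p_0\in F$, and let $\pdata=W$ be uniform on $F$. Suppose that $\delta\le\lambda^2\eps^2/(200b)$. For large $i$, Lemma~\ref{lem:fano} gives $I(W;\phat^{i+1})\ge n\eps^2/2$.

The model $\phat^{i+1}$ depends on $W$ only through one training set. Compare the law of that set with $p_0^{\otimes n}$, and use convexity of $\KL$ and \eqref{eq:triangle}. Since $\KL(q_i\|W)\le\KL(\phat^i\|W)$, we obtain
\[
I(W;\phat^{i+1})\le n\,\E\,\KL(q_i\|p_0)\le n(2\delta+16b\lambda^2\eps^2)<n\eps^2/2 .
\]
This is a contradiction. Letting $\eps\uparrow r_n$ gives $\delta\ge r_n^2/(12800b^2)$.

\medskip\noindent\emph{2. Two nearby hypotheses.}
For the second term, we may assume $\delta<\min\{\Delta^2/(200b),1/(180b^2)\}$, since otherwise $\delta\ge c\Delta^2$. By convexity there are $p_0,p_1\in\cP$ with $\|p_0-p_1\|^2=200b\delta$. Then
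\[
50\delta\le H^2(p_0,p_1)\le50b^2\delta ,
\]
so the sets $B_v:=\{f:H^2(f,p_v)\le10\delta\}$, $v\in\{0,1\}$, are disjoint. Let $\pi_v^i$ be the law of the random density $\phat^i$ when $\pdata=p_v$. For large $i$, Markov's inequality gives $\pi_v^i(B_v)\ge0.9$.

Put $T_i:=\TV(\pi_0^i,\pi_1^i)$ and $x:=b^2n\delta$. Let $K_v(f):=(\alpha p_v+(1-\alpha)f)^{\otimes n}$ be the kernel from a model to the next training set. The learner applies the same map under both hypotheses. Data processing and the triangle inequality therefore give
\begin{equation}\label{eq:tvsplit}
T_{i+1}\le\TV(\pi_0^iK_0,\pi_1^iK_0)+\sup_f\TV(K_0(f),K_1(f)).
\end{equation}

\noindent\emph{3. Evidence supplied by fresh data.}
Joint convexity and subadditivity give $H^2(K_0(f),K_1(f))\le n\alpha H^2(p_0,p_1)$. The last term of \eqref{eq:tvsplit} is thus at most $\sqrt{50\alpha x}$.

\medskip\noindent\emph{4. Evidence lost in sampling.}
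If $f_0\in B_0$ and $f_1\in B_1$, then $H^2(f_0,f_1)\le(2\sqrt{10}+\sqrt{50}\,b)^2\delta\le180b^2\delta$. Mixing both densities with $p_0$ does not increase this distance. By \eqref{eq:lecam} and the bound $1-y\ge e^{-2y}$ for $y\in[0,1/2]$,
\[
\TV(K_0(f_0),K_0(f_1))\le1-\tfrac12e^{-360x}.
\]
The positive and negative parts of $\pi_0^i-\pi_1^i$ each have mass $T_i$. The first gives mass at least $0.8$ to $B_0$, and the second gives mass at least $0.8$ to $B_1$. Couple a mass $0.8$ from each of these sets, and bound the remainder trivially. This yields
\[
\TV(\pi_0^iK_0,\pi_1^iK_0)\le(T_i-0.8)+0.8\big(1-\tfrac12e^{-360x}\big).
\]

\noindent\emph{5. Balance.}
For all large $i$ we have shown that $T_{i+1}\le T_i-0.4e^{-360x}+\sqrt{50\alpha x}$. Since $T_i$ stays nonnegative, $0.4e^{-360x}\le\sqrt{50\alpha x}$. Hence $1/\alpha\le313x\,e^{720x}\le e^{1033x}$, which gives $\delta\ge\log(1/\alpha)/(1033b^2n)$. \qed

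\subsection{Proof of Proposition~\ref{prop:forget}}\label{app:forget}

Let $F$ be an $(m,\eps)$-packing shrunk by $\lambda$, where $\eps<r_m$ and $m,\lambda$ are chosen below. Start from a fixed $\phat^0=p_0\in F$, and let $\pdata=W$ be uniform on $F$. For every density $f\ge1/(2b)$,
\[
\chi^2\big(\alpha W+(1-\alpha)f\,\big\|\,\alpha p_0+(1-\alpha)f\big)\le2b\alpha^2\|W-p_0\|^2\le32b\alpha^2\lambda^2\eps^2 .
\]
Apply the chain rule for $\KL$ to the first $i$ generations, using the run with $\pdata=p_0$ as reference. This gives
\begin{equation}\label{eq:info}
I(W;\phat^i)\le32b\lambda^2\,\alpha^2ni\,\eps^2 .
\end{equation}

For (i), take $m=\alpha^2ni$ and $\lambda^2=1/(128b)$. Then \eqref{eq:info} is at most $\frac14\log|F|$. Lemma~\ref{lem:fano} forces $\E D_i>\lambda^2\eps^2/(200b)$.

For (ii), take $m=\alpha n$ and $i=\lceil\log(6400Kb^2)/(2\alpha)\rceil$. Then $i\le C'/\alpha$ for some $C'=C'(b,K)\ge1$. With $\lambda^2=1/(128bC')$, we again obtain $\E D_i>\lambda^2\eps^2/(200b)$. Since $D_0\le16b\lambda^2\eps^2$, the first term of \eqref{eq:forget} is at most $\lambda^2\eps^2/(400b)$. Hence $\delta>\lambda^2\eps^2/(400b)$.

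In both cases, let $\eps\uparrow r_m$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $p=\pdata$, and note that $\eps^2\asymp\delta$. If $\eps>1/b$, the constant learner has $D_i\le2b(2b\kappa+\Delta^2)\le C\delta$, and the theorem holds. Assume from now on that $\eps\le1/b$.

By \eqref{eq:par} we have $\Lambda\ge e^{120}/\alpha_0$. For large $C_0$ we also have
\[
a/64>3r_n,\qquad2b\kappa\le(a/32)^2,\qquad n\eps^2\ge72b .
\]

\subsection{Properties of the Construction}

By Lemma~\ref{lem:entropy}, $G$ is finite, and
\begin{equation}\label{eq:count}
\text{a ball of radius }x\eps\text{ contains at most }\Lambda^{x/40}\text{ points of }G\qquad(x\ge1).
\end{equation}
By maximality, every member of $\cP$ lies within $\eps$ of $G$.

The same lemma shows that $\cP$ has a finite $(a/64)$-net. By Bessel's inequality, all but finitely many of the cosines have inner product at most $a/64$ in absolute value with every point of this net. Those cosines satisfy \eqref{eq:marks}, so the marks exist.

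Since $a\le1/(4b)$, each $f_s$ is a density with values in $[1/(2b),2b]$. By (A2),
\begin{equation}\label{eq:model}
\|m_s-f_s\|\le\sqrt{2b\kappa}\le a/32,\qquad\|m_s-h_s\|\le\eps/4 .
\end{equation}

We now condition on the past and study one generation, whose fresh proportion is some $\alpha\in[\alpha_0,1]$. Let the current model be $m_s$, and put
\[
q:=\alpha p+(1-\alpha)m_s,\qquad\bar q:=\alpha p+(1-\alpha)h_s\in\cP .
\]
In generation $0$, put $q=\bar q=p$. In both cases $\|q-\bar q\|\le\eps/4$. If $\varphi$ is the difference of two points of $G$, then $|\varphi|\le b$, and either $\varphi=0$ or $\|\varphi\|\ge\eps$. Hence
\begin{equation}\label{eq:var}
\ip{\varphi^2}{q}\le b\|\varphi\|^2+b\|\varphi\|\,\|q-\bar q\|\le2b\|\varphi\|^2 .
\end{equation}

\subsection{Reading the State}

Let $Y:=\|\hat g-\bar q\|/\eps$. Let $\cE$ be the event that $Y\le6$ and that
\begin{equation}\label{eq:dev}
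|\E_nw_t-\ip{w_t}{q}|<a/16\quad\text{for every state }t\text{ with }\|h_t-\bar q\|\le31\eps .
\end{equation}

\begin{lemma}[Reliable reading]\label{lem:read}
We have $\E[\Lambda^Y\mathbf 1_{\cE^c}]\le\Lambda^{-60}$. If the current model is $m_s$, then on $\cE$ no state other than $s$ passes Step 2. If moreover $\alpha\le1/2$ and $\|h_s-\bar q\|\le19\eps$, then on $\cE$ the state $s$ passes.
\end{lemma}

\begin{proof}
\emph{1. Locating.} Choose $g^\circ\in G$ within $\eps$ of $\bar q$, so that $\|g^\circ-q\|\le5\eps/4$. Let $g\in G$, put $\varphi=g-g^\circ$, and suppose that $\rho:=\|\varphi\|\ge5\eps$. If $\hat g=g$, then
\[
2\big(\E_n\varphi-\ip\varphi q\big)\ge\|g-q\|^2-\|g^\circ-q\|^2\ge\rho^2-\tfrac52\eps\rho\ge\rho^2/2 .
\]
By Bernstein's inequality and \eqref{eq:var}, this has probability at most $\exp(-n\rho^2/(70b))$. If $\|\hat g-g^\circ\|<5\eps$, then $Y\le6$. If $j\eps\le\|\hat g-g^\circ\|<(j+1)\eps$, then $Y\le j+2$.

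\emph{2. Testing the marks.} By \eqref{eq:count}, at most $\Lambda\cdot\Lambda\cdot J=\Lambda^4$ states appear in \eqref{eq:dev}. By Hoeffding's inequality, each violates the bound with probability at most $2e^{-na^2/512}$. Combining the two estimates and using $n\eps^2=C_0\log\Lambda$ gives
\[
\E[\Lambda^Y\mathbf 1_{\cE^c}]\le\sum_{j\ge5}\Lambda^{j+2+(j+1)/40-C_0j^2/(70b)}+2\Lambda^{10-C_0/8192}\le\Lambda^{-60}
\]
for large $C_0$.

\emph{3. Correctness.} By orthogonality of the marks, \eqref{eq:marks} and \eqref{eq:model},
\[
\big|\ip{w_t}{q}-\tfrac12(1-\alpha)a\,\mathbf 1_{\{t=s\}}\big|\le a/16 .
\]
On $\cE$, every state with $\|h_t-\hat g\|\le25\eps$ is covered by \eqref{eq:dev}. If such a state differs from $s$, then $\E_nw_t<a/8$. Under the additional conditions of the lemma, $\|h_s-\hat g\|\le25\eps$ and $\E_nw_s\ge a/4-a/16-a/16=a/8$.
\end{proof}

\subsection{Drift of the Counter}

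For $f\in\cP$, let $u(f):=\|f-p\|/\eps$. Call a pair $(g,h)$
\begin{itemize}
\item \emph{bad} if $u(h)>u(g)$;
\item \emph{good} if $u(h)\le u(g)-1$ and $\ip{h-g}{p-h}\ge2\eps^2$;
\item \emph{neutral} otherwise.
\end{itemize}
For $s=(g,h,z)$, define the Lyapunov function
\[
V(s):=\Lambda^{u(g)}v(s),\qquad
v(s):=\begin{cases}
1+\Lambda^7e^{(z-J)/\Lambda}&\text{if }(g,h)\text{ is bad},\\
\frac12+\frac14e^{-z/J}&\text{if }(g,h)\text{ is good},\\
1&\text{if }(g,h)\text{ is neutral}.
\end{cases}
\]
Then $\frac12\le v\le2\Lambda^7$. When $z=0$ we have $v\le1+\omega$, where $\omega:=\Lambda^7e^{-\Lambda}\le\Lambda^{-5}$.

\begin{lemma}[Drift under correct reading]\label{lem:drift}
Let $s^\circ$ be the result of applying Step 3 to the true state $s=(g,h,z)$, using the current samples. If $u(g)\ge16$, then $\E V(s^\circ)\le(1-2\Lambda^{-5})V(s)$.
\end{lemma}

\begin{proof}
\emph{1. A good challenger exists.} Let $g'\in G$ satisfy $u(g')\ge10$. By convexity, the point at distance $5\eps$ from $g'$ on the segment towards $p$ lies in $\cP$. Choose $h'\in G$ within $\eps$ of that point. Then $\|h'-g'\|\le6\eps$ and $u(h')\le u(g')-4$. Also,
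\[
\ip{h'-g'}{p-h'}=\ip{h'-g'}{p-g'}-\|h'-g'\|^2\ge(4u(g')-36)\eps^2\ge2\eps^2 .
\]
So $(g',h')$ is good. By \eqref{eq:count} there are at most $\Lambda$ challengers, and hence
\begin{equation}\label{eq:new}
\E\,v(\new(g'))\le1+\omega-\frac1{4\Lambda}\le1-\frac1{8\Lambda}.
\end{equation}
Since $u(g)\ge16$, this applies to both $g'=g$ and $g'=h$.

\emph{2. The increment.} Put $\varphi=h-g$ and $\tilde U=\lfloor U+\xi\rfloor$. Then $\E U=\alpha\ip\varphi{p-m_s}/\eps^2$. The variable $U-\E U$ is a sum of independent centered terms bounded by $2b/(n\eps^2)\le1$. By \eqref{eq:var}, their total variance is at most $72b/(n\eps^2)\le1$. Given $U$, the rounding error $\tilde U-U$ is centered and lies in an interval of length one. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and Hoeffding's lemma give
\begin{equation}\label{eq:mgf}
\E e^{\lambda\tilde U}\le\exp(\lambda\,\E U+2\lambda^2),\qquad|\lambda|\le1 .
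\end{equation}
Let $\tilde v$ be the expectation of $\Lambda^{-u(g)}V(s^\circ)$ given that the challenger is not abandoned.

\emph{3. Bad pairs.} We have $\|g-p\|^2=\|h-p\|^2+\|\varphi\|^2+2\ip\varphi{p-h}$. For a bad pair this gives $\ip\varphi{p-h}<-\|\varphi\|^2/2$. By \eqref{eq:model} and $\|\varphi\|\ge\eps$, it follows that $\E U\le-\alpha/4$. Since $\alpha\ge8/\Lambda$, \eqref{eq:mgf} gives $\E e^{\tilde U/\Lambda}\le1$. Thus $\E e^{z'/\Lambda}\le1+e^{z/\Lambda}$.

If $z'\ge J$, the conditional mean of $\Lambda^{-u(g)}V(s^\circ)$ is at most $\Lambda^6$, by \eqref{eq:new}. For every value of $z'$, this mean is therefore at most $1+\Lambda^7e^{(z'-J)/\Lambda}$. Hence $\tilde v\le v(s)+\omega$.

\emph{4. Neutral pairs.} Here $u(h)\le u(g)$, so \eqref{eq:new} gives $\tilde v\le1=v(s)$.

\emph{5. Good pairs.} Now $\ip\varphi{p-m_s}\ge2\eps^2-6\eps\cdot\eps/4$, so $\E U\ge\alpha/2$. By \eqref{eq:mgf}, $\E e^{-\tilde U/J}\le1-\alpha/(8J)$. If $z'\ge J$, the conditional mean of $\Lambda^{-u(g)}V(s^\circ)$ is at most $1/\Lambda\le1/2$. In every case it is at most $\frac12+\frac14e^{-(z+\tilde U)/J}$. Since $z<J$ and $\alpha\ge200/\Lambda$,
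\[
\tilde v\le v(s)-\frac\alpha{32eJ}\le v(s)-2\Lambda^{-3}.
\]

\emph{6. Including abandonment.} By \eqref{eq:new},
\[
\Lambda^{-u(g)}\,\E V(s^\circ)\le(1-\Lambda^{-3})\tilde v+\Lambda^{-3}\Big(1-\frac1{8\Lambda}\Big).
\]
For a good pair, the right side is at most $v(s)-\Lambda^{-3}$, and $v(s)\le1$. For the other pairs $v(s)\ge1$, and the right side is at most $(1-\Lambda^{-4}/8)v(s)+\omega$. Both bounds are at most $(1-2\Lambda^{-5})v(s)$.
\end{proof}

\subsection{Combining the Bounds}

Let $s=(g,h,z)$ be the true state and put $u=u(g)$. Construct $s^+$ and $s^\circ$ from the same samples and coins, so that they agree whenever $s$ is read correctly.

\medskip\noindent\emph{1. An arbitrary step.}
The incumbent of $s^+$ always lies within $31\eps$ of $\hat g$. Also $u(\bar q)=(1-\alpha)u(h)\le u+6$. Therefore
\begin{equation}\label{eq:crude}
V(s^+)\le2\Lambda^{u+Y+44}.
\end{equation}
If $u<44$, Lemma~\ref{lem:read} gives $\E V(s^+)\le2\Lambda^{88}(\Lambda^6+1)\le\Lambda^{95}$.

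\medskip\noindent\emph{2. A step far from the truth.}
Let $u\ge44$, so that $u(h)\ge38$. Suppose that $\cE$ occurs, and note that $\|h-\bar q\|=\alpha u(h)\eps$. If $\alpha u(h)\le19$, then $\alpha\le1/2$, and Lemma~\ref{lem:read} gives $s^+=s^\circ$. If $\alpha u(h)>19$, the same lemma shows that either $s^+=s^\circ$ or $s^+=\new(\hat g)$. In the latter case the fresh data have already moved the estimate towards $p$:
\[
u(\hat g)\le(1-\alpha)u(h)+6\le(u+6)-19+6=u-7 .
\]
Thus $V(s^+)\le V(s^\circ)+2\Lambda^{u-7}$ on $\cE$. On $\cE^c$ we use \eqref{eq:crude}. Lemmas~\ref{lem:read} and~\ref{lem:drift}, together with $V(s)\ge\Lambda^u/2$, give
\[
\E V(s^+)\le(1-2\Lambda^{-5})V(s)+2\Lambda^{u-7}+2\Lambda^{u-16}\le(1-\Lambda^{-5})V(s).
\]

\noindent\emph{3. Iteration.}
Let $s_i$ be the state written into $\phat^i$. The two cases give
\begin{equation}\label{eq:lyap}
\E V(s_{i+1})\le(1-\Lambda^{-5})\,\E V(s_i)+\Lambda^{95}\qquad(i\ge1).
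\end{equation}
All estimates were conditional on the past, so $\alpha$ may change between generations. If $\phat^0=p$, then $u(g_{s_1})\le Y+31$ and $\E V(s_1)\le2\Lambda^{38}(\Lambda^6+1)$. By induction, $\E V(s_i)\le\Lambda^{100}$ for all $i\ge1$. For arbitrary $\phat^0$ we have $V(s_1)\le2\Lambda^{7+\Delta/\eps}$. Then \eqref{eq:lyap} gives $\E V(s_i)\le2\Lambda^{100}$ for all $i\ge i_0$, where $i_0$ depends only on $\Lambda$ and $\Delta/\eps$.

In either case, Markov's inequality yields
\[
\Prob\big(u(g_{s_i})>101+x\big)\le\Lambda^{-x}\le e^{-xn\delta}.
\]
By \eqref{eq:compare} and \eqref{eq:model}, $D_i\le b\eps^2(u(g_{s_i})+7)^2$. This proves the tail bound. Since $n\delta\ge1$, integrating it gives $\E D_i\le C\delta$. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

We may assume that $n$ exceeds a constant, since otherwise the constant output $\cS1$ suffices. Write $p=\pdata$ and $p_j=\ip p{\psi_j}$. We use two standard facts.
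\begin{itemize}
\item Level $l$ contains order $2^{ld}$ wavelets, and $\sum_{|j|=l}|\psi_j|\le C2^{ld/2}$ pointwise \cite{gn}.
\item There are absolute constants $\rho\in(0,1)$ and $C$ such that any $B$ bits can be encoded in $K$ signs, with $B\le K\le CB$. Encoding and correction of any $\rho K$ errors take polynomial time \cite{justesen,spielman}.
\end{itemize}

\noindent\emph{1. States.}
Choose $l_0$ with $2^{l_0d}\asymp k$, so that $2^{-l_0(\beta+d/2)}\asymp n^{-1/2}$. Let $I:=\{j:|j|\le l_0\}$ and $M:=\lceil n^3/\alpha^2\rceil$. A state is a tuple $s=(\theta,j,\tau,z)$, with a pointer $j\in I$ and integers $0\le z\le\tau<M$. The vector $\theta$ is indexed by $I$. Its coordinates at level $l$ are multiples of $n^{-1/2}$ of absolute value at most $L2^{-l(\beta+d/2)}$.

To \emph{round} an estimate of $p_j$, clip it to this range and move it towards zero to the next multiple of $n^{-1/2}$. This adds at most $n^{-1/2}$ to its error.

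Storing $\theta$ takes $C\sum_{l\le l_0}2^{ld}(1+l_0-l)\lesssim k$ bits. Since $\log M\lesssim k$, the whole state takes $O(k)$ bits. Encode it as a vector $c(s)$ of $K$ signs, where $k\le K\le Ck$.

\medskip\noindent\emph{2. Targets.}
Index the signs by a set $I'$ of $K$ wavelets at a single level $l_1>l_0$, with $l_1-l_0$ bounded. For a constant $A$ chosen below, let
\[
f_s:=g_\theta+\frac A{\sqrt n}\sum_{j\in I'}c_j(s)\psi_j,\qquad m_s:=\cS f_s .
\]
Here $g_\theta:=1+\sum_{j\in I}\theta_j\psi_j$ if that function lies in $[0.8/b,1.2b]$ on a grid of mesh $1/n$, and $g_\theta:=1$ otherwise. The function being checked is $Ck$-Lipschitz, and the mark has supremum norm at most $CA\sqrt{k/n}$. Since $k/n\to0$, for large $n$ every $f_s$ belongs to $\cH_\beta(L',2b)$ with $L'=\max\{L,CA\}$.

\medskip\noindent\emph{3. Reading.}
Compute $y_j:=\sqrt n\,\E_n\psi_j$ for $j\in I'$. If $\sum_j|y_j|\ge AK/4$ and the signs of the $y_j$ decode to a valid state, update that state as in Step 4 below. Otherwise \emph{restart}: let $\theta$ consist of the rounded empirical coefficients, move the pointer to the first index, and set $\tau=z=0$. In either case, output the model of the new state.

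If the current model is $m_s$, write $y_j=(1-\alpha)Ac_j(s)+\zeta_j$. If $q_i=p$ because $i=0$ and $\phat^0=p$, write $y_j=\zeta_j$. We have $|p_j|\le Cn^{-1/2}$ on $I'$ and $\|m_s-f_s\|^2\le2bk/n$. Hence
\[
\sum_{j\in I'}|\zeta_j|\le CK+\sqrt{2bkK}+\sqrt n\sum_{j\in I'}\big|\E_n\psi_j-\ip{\psi_j}{q_i}\big| .
\]
The last sum is the largest deviation among the $2^K$ functions $\sum_{j\in I'}\pm\psi_j$, each of which is bounded by $C\sqrt K$. By Hoeffding's inequality and a union bound, $\sum_j|\zeta_j|\le C_1K$ with conditional probability at least $1-e^{-3k}$. The constant $C_1$ does not depend on $A$.

Take $A=5C_1/\rho$ and work on this event. If the model is $m_s$, a wrong sign requires $|\zeta_j|\ge A/2$, so at most $\rho K$ signs are wrong. Also $\sum_j|y_j|\ge AK/2-AK/5>AK/4$. Thus $s$ is read correctly. In a clean generation $0$ we have $\sum_j|y_j|\le AK/5$, so the learner restarts.

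\medskip\noindent\emph{4. Updating.}
Let $\Psi=C\sqrt k$ bound $|\psi_j|$ for all $j\in I$. Having read $s=(\theta,j,\tau,z)$, call the generator to draw one independent sample $\mathbf X'\sim m_s$. Toss a coin with success probability
\[
\frac12+\frac{\psi_j(\mathbf X_1)-(1-\alpha)\psi_j(\mathbf X')}{4\Psi}.
\]
Add the outcome to $z$, and add one to $\tau$. When $\tau$ reaches $M$, replace $\theta_j$ by the rounded value of $4\Psi(z/M-1/2)/\alpha$. Then advance the pointer cyclically and reset $\tau=z=0$.

Consider the ideal process that always updates its true state. Given the past, each of its coins succeeds with probability exactly $1/2+\alpha p_j/(4\Psi)$, whatever the error of the generator. By Hoeffding's inequality, a complete run of $M$ tosses gives $|\theta_j-p_j|\le2n^{-1/2}$, except with probability at most
\[
2\exp\big(-M\alpha^2/(8\Psi^2n)\big)\le2e^{-cn}.
\]

\noindent\emph{5. Risk.}
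Let $T:=(|I|+1)M\le Cn^4/\alpha^2$. From any state, the ideal process refreshes every coordinate by a complete run within $T$ generations. Couple the actual and ideal processes over a window of at most $T$ generations, until the first misreading. The probability of a misreading or an inaccurate complete run is at most
\[
Te^{-3k}+2(|I|+1)e^{-cn}\le1/n ,
\]
where we used $\alpha\ge e^{-k}$.

If $i>T$, apply this to the last $T$ generations. Whatever the initial model, every coordinate is within $2n^{-1/2}$ of the truth with probability at least $1-1/n$.

If $i\le T$ and $\phat^0=p$, apply it from generation $0$. Outside an event of probability $1/n$, each coordinate has either been refreshed accurately or still equals its initial rounded empirical value. These initial values have total mean squared error $O(k/n)$. By Bernstein's inequality, their errors are all at most $C\sqrt{(\log n)/n}$ with probability at least $1-1/n$.

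In both cases, outside an event of probability $2/n$,
\[
\Big\|1+\sum_{j\in I}\theta_j\psi_j-p\Big\|_\infty\le C\sqrt{\frac{k\log n}n}+Ck^{-\beta/d}\longrightarrow0 .
\]
The grid check therefore succeeds. The omitted levels, the mark and the generator error each have squared $L^2$ norm $O(k/n)$. By \eqref{eq:compare},
\[
D_i\le C\sum_{j\in I}(\theta_j-p_j)^2+Ck/n .
\]
On the exceptional event we still have $D_i\le C$. Hence $\E D_i\le Ck/n=Cn^{-2\beta/(2\beta+d)}$.

All integers have $O(k)$ bits, and the grid has $O(n^d)$ points. The generator is called once for $\mathbf X'$ and once for the new model. This gives the stated running time. \qed

\end{document}
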